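\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\DV}{\mathrm{DV}}
\newcommand{\JS}{\mathrm{JS}}
\newcommand{\DPDV}{\mathrm{DPDV}}
\newcommand{\DPJS}{\mathrm{DPJS}}
\newcommand{\DPi}{\mathrm{DPi}}
\newcommand{\ii}{\mathrm{i}}

\title{A Short Proof of Consistency for Deep Bayesian Nonparametric\\ Mutual Information Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mutual information (MI) is often estimated by maximizing a variational objective over a neural network. Fazeliasl, Zhang, Jiang, and Kong evaluate this objective on a finite approximation of a Dirichlet process posterior, and support their estimator with a limiting expectation theorem and a consistency theorem. We derive both theorems, for both of their objectives, from one variance bound. It shows that the posterior mean of the largest error over the network family tends to zero, however the sample size and the number of atoms grow. As a by-product, the inequality in the limiting expectation theorem is an equality. The printed statements need three qualifications: an integrability condition, a specification of how the posterior draws are coupled, and a correction to the claim of convergence to the exact MI. Counterexamples show that none of the three can simply be dropped.
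\end{abstract}

\section{Introduction}

Mutual information measures how far two random variables are from being independent, and it is a common training objective in representation learning and generative modeling. The densities that define it are rarely available. The mutual information neural estimator (MINE) avoids them by maximizing a variational objective of Kullback--Leibler (KL) or Jensen--Shannon (JS) type \citep{belghazi,hjelm}.

\citet{source} proposed a Bayesian nonparametric version, DPMINE. It replaces the empirical distribution of $n$ observations by an $N$-atom approximation of the Dirichlet process (DP) posterior. Their two theorems concern the limit $n,N\to\infty$. The first compares the expected objective with its population value, and the second asserts strong consistency of the maximized objective.

In this paper, we prove both theorems at once. Each objective is built from weighted sums over pairs of atoms. Two different terms of such a sum are independent unless their indices collide, which has probability at most $4/N$. The squared weights have expected sum at most $1/n+1/N$. Hence a sum with bounded terms has variance $O(1/n+1/N)$, and a finite net of parameters makes the convergence uniform. The argument does not need the atoms or the weights to converge, and it does not pass through the ordinary MINE. The only limit theorems it quotes are the strong laws for sample means and for $U$-statistics.

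Section~\ref{sec:background} recalls the variational objectives and earlier work. Section~\ref{sec:main} defines the estimator and states the theorems. Section~\ref{sec:examples} shows by example why our statements differ from the printed ones, and Section~\ref{sec:conclusion} concludes. Notation, proofs, and limitations are in the Appendix.

\section{Fundamentals of Variational Mutual Information Estimation}\label{sec:background}

We first fix the population quantities and then review what is known about estimating them.

\subsection{Mutual information}

Let $X\sim F$ take values in $\mathbb{R}^d$, and let $f_1,f_2:\mathbb{R}^d\to\mathbb{R}^{d'}$ be continuous. Write $P$ for the law of $(f_1(X),f_2(X))$ and $R$ for the product of its marginals, so that $\MI=\mathrm{D}_{\mathrm{KL}}(P,R)\in[0,\infty]$. With $\zeta(z)=\ln(1+e^z)$, the Donsker--Varadhan (DV) and JS objectives of a function $T$ are
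\[
\cL^{\DV}(T)=\E_P[T]-\ln\E_R[e^{T}],\qquad
\cL^{\JS}(T)=-\E_P[\zeta(-T)]-\E_R[\zeta(T)].
\]
For $\ii\in\{\DV,\JS\}$, let $S^{\ii}$ be the supremum of $\cL^{\ii}(T)$ over bounded measurable $T$. The classical variational formulas state that
\[
S^{\DV}=\MI,\qquad S^{\JS}=2\,\mathrm{D}_{\JS}(P,R)-\ln 4;
\]
see \citet[Lemma 1.4.3]{dupuis} and \citet{goodfellow}, respectively.

A \emph{network family} is a set $\{T_\gamma\}_{\gamma\in\Gamma}$ with $\Gamma$ a compact subset of a Euclidean space and $T_\gamma(u,v)$ jointly continuous in $(\gamma,u,v)$. Any fixed architecture with continuous activations gives one. We put $\cL^{\ii}_\gamma=\cL^{\ii}(T_\gamma)$ and $\MI^{\ii}=\sup_{\gamma}\cL^{\ii}_\gamma$.

\subsection{Earlier consistency arguments}

\citet{belghazi} split the error of MINE into an approximation part and an estimation part. Working on a compact sample space, they control the first by universal approximation and the second by quoting a uniform law of large numbers. We keep their split. \citet{sreekumar} give error bounds for neural divergence estimators, and \citet{nilsson} prove consistency of a related estimator without compact support. On the Bayesian side, \citet{bariletto} prove uniform convergence of DP posterior criteria for bounded losses of one observation. The permuted sums below resemble incomplete $U$-statistics, whose $L^1$ consistency is studied by \citet{durre}.

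For DPMINE itself, the only proof we know is that of \citet{source}. It sends $n\to\infty$ with $N$ fixed, using the Glivenko--Cantelli theorem for the atoms and an earlier theorem for the weights. This produces the ordinary MINE, and then $N$ is sent to infinity. That route gives an iterated limit and leaves two steps to be supplied. The law of large numbers is applied to permuted terms, which are dependent. Convergence at each $\gamma$ is then transferred to the maximum, which calls for uniformity. Lemma~\ref{lem:uniform} below replaces the whole route, including these two steps.

\section{The DP-based MI estimator and its large-sample behavior}\label{sec:main}

The estimator is computed from a single posterior draw, which we describe first.

\subsection{Dirichlet process}

Let $X_1,X_2,\dots$ be independent and identically distributed (IID) with law $F$. Fix $a>0$ and a probability measure $H$. Given $X_{1:n}$, the prior $\mathrm{DP}(a,H)$ has posterior $\mathrm{DP}(\alpha,H^*)$ \citep{ferguson}, where
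\[
\alpha=a+n,\qquad H^*=\frac1\alpha\Big(aH+\sum_{j=1}^n\delta_{X_j}\Big).
\]
A \emph{draw} of order $(n,N)$ consists of three parts, independent given the data:
\[
J_{1:N}\sim\mathrm{Dirichlet}(\alpha/N,\dots,\alpha/N),\qquad
Z_{1:N}\overset{\mathrm{IID}}{\sim}H^*,\qquad
\pi\text{ a uniform permutation of }\{1,\dots,N\}.
\]
As $N\to\infty$, the measure $\sum_\ell J_\ell\delta_{Z_\ell}$ converges in law to the posterior process \citep{ishwaran}. We write $\E_*$ for expectation given the data. Throughout, $n,N\to\infty$ means $\min(n,N)\to\infty$.

\begin{remark}
The model fixes the law of each draw given the data, but not the joint law of draws of different orders. We call a choice of this joint law a \emph{coupling}. Whether the estimator converges almost surely (a.s.) depends on the coupling (Section~\ref{ex:coupling}). The original proof chooses one implicitly when it lets the atoms converge a.s.\ to a sample from $F$.
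\end{remark}

\subsection{DPMINE and its limit theorems}

Put $t_\gamma(x,y)=T_\gamma(f_1(x),f_2(y))$. The two objectives of \citet{source} are as follows.

\paragraph{KL-based representation:}
\[
\cL^{\DPDV}_\gamma=\sum_{\ell=1}^N J_\ell\,t_\gamma(Z_\ell,Z_\ell)
-\ln\sum_{\ell=1}^N J_\ell\,e^{t_\gamma(Z_\ell,Z_{\pi(\ell)})}.
\]

\paragraph{JS-based representation:}
\[
\cL^{\DPJS}_\gamma=-\sum_{\ell=1}^N J_\ell\Big[\zeta\big(-t_\gamma(Z_\ell,Z_\ell)\big)
+\zeta\big(t_\gamma(Z_\ell,Z_{\pi(\ell)})\big)\Big].
\]
The estimators are $\MI^{\DPi}=\max_{\gamma\in\Gamma}\cL^{\DPi}_\gamma$.

Call a measurable function $g(x,y)$ \emph{admissible} if it is integrable under $(F+H)\otimes(F+H)$ and $g(x,x)$ is integrable under $F+H$. The original statements leave integrability implicit. For the objective under discussion, we assume that the corresponding envelope
\begin{equation}
B^{\DV}=\max_\gamma\big(|t_\gamma|+e^{t_\gamma}\big)
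\quad\text{or}\quad
B^{\JS}=\max_\gamma|t_\gamma|
\qquad\text{is admissible.}\tag{A}\label{A}
\end{equation}

\begin{remark}\label{rem:A}
Condition \eqref{A} is automatic for uniformly bounded families and on compact sample spaces. ReLU networks with weights in a compact set satisfy $|T_\gamma(u,v)|\le C(1+|u|+|v|)$. For them, every power of either envelope is admissible if $e^{c|f_1|}$ and $e^{c|f_2|}$ are integrable under $F+H$ for all $c$. This covers Lipschitz $f_1,f_2$ with sub-Gaussian data and a Gaussian base measure. Conversely, linear maps are ReLU networks, so $F$ must have these moments if $\cL^{\DV}$ is to be finite for every ReLU network.
\end{remark}

The first theorem identifies the limit of the expected objective. In part $i$, \citet{source} assert only the inequality ``$\ge$''.

\begin{theorem}[Limiting expectation]\label{thm:expectation}
Under \eqref{A}, almost surely, for every $\gamma\in\Gamma$:
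\begin{itemize}
\item[$i.$] $\lim_{n,N\to\infty}\E_*\cL^{\DPDV}_\gamma=\cL^{\DV}_\gamma$;
\item[$ii.$] $\lim_{n,N\to\infty}\E_*\cL^{\DPJS}_\gamma=\cL^{\JS}_\gamma$.
\end{itemize}
\end{theorem}

The second theorem concerns the estimators themselves.

\begin{theorem}[Consistency]\label{thm:consistency}
Let $\ii\in\{\DV,\JS\}$ and let $n,N\to\infty$.
\begin{itemize}
\item[$i.$] Under \eqref{A}, $\E_*|\MI^{\DPi}-\MI^{\ii}|\to0$ a.s., and there is a coupling in which $\MI^{\DPi}\to\MI^{\ii}$ a.s.
\item[$ii.$] For arbitrary $F$ and $H$, there are ReLU network families on compact domains $\Gamma_1,\Gamma_2,\dots$, each satisfying \eqref{A}, whose limits $\MI^{\ii}$ in part $i$ tend to $S^{\ii}$. Moreover, if the estimator uses $\Gamma_{k(n,N)}$ for a suitable deterministic $k(n,N)\to\infty$, there is a coupling in which $\MI^{\DPi}\to S^{\ii}$ a.s. In particular, $\MI^{\DPDV}\to\MI$ a.s., even when $\MI=\infty$.
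\end{itemize}
\end{theorem}

The choice of coupling is immaterial when $n$ and $N$ are polynomially related. The next result, which the two theorems do not use, therefore applies to draws generated afresh for each $(n,N)$.

\begin{proposition}[Arbitrary couplings]\label{prop:any}
Suppose that every power of $B^{\ii}$ is admissible, as in all the cases of Remark~\ref{rem:A}, and fix $\kappa\ge1$. In every coupling, $\MI^{\DPi}\to\MI^{\ii}$ a.s.\ as $n,N\to\infty$ with $n^{1/\kappa}\le N\le n^{\kappa}$.
\end{proposition}

\section{Examples}\label{sec:examples}

Our statements qualify the printed ones in three ways. In this section, we show that each unqualified reading is false. We take $F$ uniform on $\{0,1\}\subset\mathbb{R}$ and $f_1(x)=f_2(x)=x$, so that $\MI=\ln2$.

\subsection{The coupling matters}\label{ex:coupling}

Take $H=F$ and the single network $T(u,v)=-|u-v|$. Then $\MI^{\DV}=-\ln\frac{1+e^{-1}}{2}>0$. Given the data, all $N$ atoms coincide with probability at least $2^{1-N}$, and then $\MI^{\DPDV}=0$. Along $N=\lfloor\log_2n\rfloor$ these probabilities have infinite sum. If the draws are independent given the data, the second Borel--Cantelli lemma shows that $\MI^{\DPDV}=0$ infinitely often. So a.s.\ convergence requires either a choice of coupling or a growth condition.

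\subsection{One compact family need not reach the true MI}\label{ex:exact}

Part $ii$ of the printed consistency theorem asserts convergence to $\MI$ with one compact family, for both objectives. The JS objective is always negative, so it cannot converge to $\ln 2$. For DV, every real-valued $T$ satisfies
\[
\E_R[e^T]>\tfrac14\big(e^{T(0,0)}+e^{T(1,1)}\big)\ge\tfrac12e^{\E_P[T]},
\]
and so $\cL^{\DV}(T)<\ln2$. By compactness, $\MI^{\DV}<\MI$ for every network family. With $H=F$, Theorem~\ref{thm:consistency}$(i)$ shows that the estimator converges in probability to this smaller number. The family must therefore depend on the desired accuracy. It does so in the original proof, and in the definition of strong consistency of \citet{belghazi}.

\subsection{Some integrability is needed}\label{ex:moment}

Take $T(u,v)=-|u|$, whose population objectives are finite. Following the criterion of \citet{feigin} for DP means, choose $H$ with $\int\ln(1+|x|)\,dH=\infty$. Fix $n$ and write $J_\ell=G_\ell/\sum_kG_k$ with independent $G_\ell\sim\mathrm{Gamma}(\alpha/N,1)$. By the law of large numbers,
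\[
\E_*\exp\Big(-\sum_\ell G_\ell|Z_\ell|\Big)
=\E_*\exp\Big(-\frac\alpha N\sum_\ell\ln(1+|Z_\ell|)\Big)\to0
\qquad(N\to\infty).
\]
The law of $\sum_kG_k$ does not depend on $N$, so $W=\sum_\ell J_\ell|Z_\ell|\to\infty$ in probability. Now $\cL^{\DPJS}\le-W$, and Jensen's inequality gives $\cL^{\DPDV}=-W-\ln\sum_\ell J_\ell e^{-|Z_\ell|}\le0$. The last sum converges in law to the integral of $e^{-|x|}$ under the posterior process, which is positive. Thus, for every $n$, both objectives are nonpositive and tend to $-\infty$ in probability. The conclusions of Theorems~\ref{thm:expectation} and~\ref{thm:consistency}$(i)$ both fail.

\section{Concluding remarks}\label{sec:conclusion}

The large-sample theory of DPMINE follows from one variance bound and a finite net. The same argument handles the KL-based and JS-based objectives, their expectations, and their maxima. Since Theorem~\ref{thm:expectation}$(i)$ is an equality, the DP objective is not asymptotically tighter than the DV objective. The gains observed by \citet{source} therefore call for a finite-sample explanation, which is a natural subject for further work.

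\appendix

\section{Notations}

\begin{itemize}
\item $\mu g$: the integral of $g$ under a measure $\mu$.
\item $Q=\sum_{\ell=1}^NJ_\ell\,\delta_{(Z_\ell,Z_{\pi(\ell)})}$: the weighted measure of the permuted pairs.
\item $\nu=F\otimes F$ and $\nu_n=H^*\otimes H^*$.
\item $s_\gamma(x,y)=t_\gamma(x,x)$: this turns the unpermuted sums into integrals under $Q$ as well.
\item $D=\sup_\gamma|\cL^{\DPi}_\gamma-\cL^{\ii}_\gamma|$: the largest error of the draw of order $(n,N)$.
\end{itemize}

\section{Theoretical proofs}

\subsection{A uniform law for the permuted pairs}

We use the strong law for $U$-statistics \citep{hoeffding}: if $\nu|g|<\infty$, then $n^{-2}\sum_{j\ne k\le n}g(X_j,X_k)\to\nu g$ a.s. The last step of the following proof is the classical finite-net argument, as in \citet{jennrich}.

\begin{lemma}\label{lem:uniform}
Let $g_\gamma(x,y)$, $\gamma\in\Gamma$, be jointly continuous, with $M=\max_\gamma|g_\gamma|$ admissible. Then $\E_*\sup_\gamma|Qg_\gamma-\nu g_\gamma|\to0$ a.s.\ as $n,N\to\infty$.
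\end{lemma}

\begin{proof}
\emph{Mean.} Let $g$ be admissible. Since $\pi(\ell)=\ell$ with probability $1/N$,
\[
\E_*Qg=\Big(1-\frac1N\Big)\nu_ng+\frac1N\int g(x,x)\,dH^*(x).
\]
The last integral is $O(1)$ a.s.\ by the ordinary strong law. Expanding $H^*$ gives $\alpha^2\nu_ng=\sum_{j\ne k}g(X_j,X_k)+O(n)$ a.s., by the same law applied to the terms that involve a single observation. Hence
\begin{equation}\label{eq:mean}
\nu_ng\to\nu g\quad\text{and}\quad\E_*Qg\to\nu g\qquad\text{a.s.}
\end{equation}

\emph{Variance.} Let $|g|\le K$, and put $\xi_\ell=g(Z_\ell,Z_{\pi(\ell)})-\nu_ng$. For $k\ne\ell$, the indices $k,\pi(k),\ell,\pi(\ell)$ are distinct except with probability at most $4/N$. Given the data and a permutation for which they are distinct, $\xi_k$ and $\xi_\ell$ are independent and centered. Since $N\,\E J_1^2=(1+\alpha/N)/(1+\alpha)$,
\begin{equation}\label{eq:var}
\E_*(Qg-\nu_ng)^2=\sum_{k,\ell}\E[J_kJ_\ell]\,\E_*[\xi_k\xi_\ell]
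\le4K^2\Big(N\,\E J_1^2+\frac4N\Big)\le4K^2\Big(\frac1n+\frac5N\Big).
\end{equation}

\emph{Net.} For an integer $K\ge1$, take a finite $1/K$-net $\Lambda\subset\Gamma$ and put
\[
w_K=\sup_{\gamma,\lambda\in\Gamma,\ |\gamma-\lambda|\le1/K}\big|g_\gamma-g_\lambda\mathbf{1}_{\{M\le K\}}\big|\le2M.
\]
Replacing each $\gamma$ by a nearest point of $\Lambda$ gives
\begin{equation}\label{eq:net}
\sup_\gamma|Qg_\gamma-\nu g_\gamma|\le\sum_{\lambda\in\Lambda}\big|(Q-\nu)(g_\lambda\mathbf{1}_{\{M\le K\}})\big|+Qw_K+\nu w_K.
\end{equation}
By \eqref{eq:mean} and \eqref{eq:var}, the $\E_*$-expectation of the right side tends to $2\nu w_K$, a.s.\ for all $K$ at once. As $K\to\infty$, $w_K\to0$ pointwise by uniform continuity on $\Gamma$. So $\nu w_K\to0$ by dominated convergence.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:expectation}}

Since $|\E_*\cL^{\DPi}_\gamma-\cL^{\ii}_\gamma|\le\E_*D$, it suffices to show that
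\begin{equation}\label{eq:key}
\E_*D\to0\quad\text{a.s.\ as }n,N\to\infty.
\end{equation}
For JS, this is Lemma~\ref{lem:uniform} with $g_\gamma=\zeta(-s_\gamma)+\zeta(t_\gamma)$. The envelope is admissible because $0\le\zeta(z)\le\ln2+|z|$.

For DV, put $B=B^{\DV}$ and $c=\nu B$, and let $u=Qe^{t_\gamma}$ and $v=\nu e^{t_\gamma}$. Jensen's inequality gives $\ln u\ge-QB$ and $\ln v\ge-c$. Raising $u$ to $\max(u,e^{-c})$ therefore changes $\ln u$ by at most $|QB-c|$ and does not increase $|u-v|$. The logarithm is $e^c$-Lipschitz on $[e^{-c},\infty)$, so
\begin{equation}\label{eq:log}
D\le\sup_\gamma|Qs_\gamma-\nu s_\gamma|+e^{c}\sup_\gamma|Qe^{t_\gamma}-\nu e^{t_\gamma}|+|QB-\nu B|.
\end{equation}
Lemma~\ref{lem:uniform} applies to each of the three terms. \qed

\subsection{Proof of Theorem~\ref{thm:consistency}}

\emph{Part $i$.} We have $|\MI^{\DPi}-\MI^{\ii}|\le D$, so \eqref{eq:key} gives the first claim. For the second we use Skorokhod's quantile coupling. Take one uniform variable $U$ on $(0,1)$, independent of the data. For each $(n,N)$, set $D$ equal to its conditional $(1-U)$-quantile given the data. Then generate the draw from its regular conditional law given the data and this value of $D$. Each draw has the required law, and Markov's inequality gives
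\[
D\le\E_*D/U\to0\quad\text{a.s.}
\]

\emph{Part $ii$.} For a bounded nonconstant activation, networks with one hidden layer are dense in $L^1(\mu)$ for every finite Borel measure $\mu$ on a Euclidean space \citep[Theorem 1]{hornik}. Apply this to the activation $z_+-(z-1)_+$. Every measurable $T$ with $|T|\le K$ is then an $L^1(P+R)$ limit of ReLU networks. Append the fixed layer $z\mapsto(z+K)_+-(z-K)_+-K$. It clips the output to $[-K,K]$ and does not increase the distance to $T$.

On functions bounded by $K$, both objectives are Lipschitz in $L^1(P+R)$. By the definition of $S^{\ii}$, there are therefore clipped networks $T^{(k)}$ with $\cL^{\ii}(T^{(k)})\to S^{\ii}$. Let $\Gamma_k$ be any compact set of weights containing those of $T^{(k)}$, with the clipping layer held fixed. This family is uniformly bounded, so it satisfies \eqref{A} and $\cL^{\ii}(T^{(k)})\le\MI^{\ii}\le S^{\ii}$. This proves the first claim.

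Let $D_k$ be the error $D$ for $\Gamma_k$. By \eqref{eq:key}, there are $m_1<m_2<\cdots$ such that $\sup_{n,N\ge m_k}\E_*D_k>1/k$ has probability at most $2^{-k}$. Put $k(n,N)=k$ when $m_k\le\min(n,N)<m_{k+1}$. The Borel--Cantelli lemma gives $\E_*D_{k(n,N)}\to0$ a.s. The coupling of part $i$, applied to $D_{k(n,N)}$, finishes the proof. \qed

\begin{remark}
The original proof of Theorem~\ref{thm:expectation} averages over the weights only. That reading is also covered. The error is then at most $D'=\E_*[D\mid Z_{1:N},\pi]$, and $\E_*D'=\E_*D$. In the quantile coupling for $D+D'$, both errors tend to zero a.s.
\end{remark}

\section{Additional results: proof of Proposition~\ref{prop:any}}

We extend \eqref{eq:var} to higher moments. Let $m=\min(n,N)$, let $q$ be even, and let every power of $g$ be admissible. We claim that, a.s.,
\begin{equation}\label{eq:moment}
\E_*(Qg-\nu_ng)^q=O(m^{-q/3}).
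\end{equation}
Define $\xi_\ell$ as before. Given the draw, sample indices $I_1,\dots,I_q$ independently with probabilities $J_{1:N}$. The left side of \eqref{eq:moment} equals $\E_*\prod_j\xi_{I_j}$.

Reveal $I_1,\pi(I_1),I_2,\pi(I_2),\dots$ in order, and put $e_j=\{I_j,\pi(I_j)\}$. Call $j$ a \emph{collision} if $e_j$ is a singleton or meets an earlier set. Given the past, $I_j$ takes any particular value with probability at most $1/N+q/\alpha$, by Dirichlet conjugacy. If $I_j$ is new and $N>q$, then $\pi(I_j)$ takes any particular value with probability at most $1/(N-q)$. At most $2q$ values must be avoided, so $j$ is a collision with conditional probability $O(1/m)$. Hence the probability of at least $q/3$ collisions is $O(m^{-q/3})$.

Suppose that there are fewer than $q/3$ collisions. The other sets $e_j$ are pairwise disjoint and number more than $2q/3$, while each collision set meets at most two of them. So one of them meets no other set. Given the data, the indices, and $\pi$, its factor $\xi_{I_j}$ is centered and independent of the rest, and the product has conditional mean zero. In every case, H\"older's inequality bounds the conditional mean by
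\[
2^q\max\Big\{\nu_n(g^q),\ \int g(x,x)^q\,dH^*(x)\Big\}=O(1)\quad\text{a.s.}
\]
This proves \eqref{eq:moment}.

At most $2m^\kappa$ of the allowed pairs $(n,N)$ have minimum $m$. For $q>3(\kappa+1)$, the bound \eqref{eq:moment} is therefore summable over all allowed pairs. Markov's inequality, the Borel--Cantelli lemma given the data, and \eqref{eq:mean} yield $Qg\to\nu g$ a.s.\ in every coupling. The inequalities \eqref{eq:net} and \eqref{eq:log} hold for each individual draw, so $D\to0$ a.s. \qed

\section{Limitations}

We do not prove the printed statements word for word, since Section~\ref{sec:examples} shows that they are false in that form. Condition \eqref{A} is not claimed to be the weakest possible for each individual family, nor is the growth condition of Proposition~\ref{prop:any} claimed to be optimal. As in the original theorems, $a$ and $H$ are fixed, $N$ is deterministic, and the maximum over $\Gamma$ is exact. Data-driven hyperparameters and optimization error are not treated.

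\end{document}
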